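# Byzantine Fault-Tolerant Linear Regression With Any Honest Majority: Optimal Accuracy and Near-Optimal Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with bounded noise in a synchronous master-workers system. In every iteration each of $n$ workers reports one stochastic gradient, and up to $f$ of the workers are Byzantine faulty. Gupta and Vaidya showed that comparative gradient clipping tolerates $f/n<1/(1+2\kappa)$, where $\kappa$ is a condition number that is never smaller than the dimension $d$.

We give an algorithm for the master that needs only $n>2f$, even if the faulty workers change in every iteration. Its limiting error bound does not depend on $f$, is smaller than theirs by a factor of at least $\sqrt\kappa$, and is optimal even for a system without faults. We also show that the number of iterations required is the reciprocal of an explicit binomial tail, up to a factor $d$, logarithmic factors, and a factor 3 in accuracy. These bounds count iterations, and the master's local computation is not claimed to be efficient. For the inexpensive clipping filter itself, we improve both the fault threshold and the error bound.

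## 1 Introduction

A master and $n$ workers wish to estimate a parameter $w^*\in\mathbb R^d$. The workers have access to $m$ data points $(X_i,Y_i)$, not necessarily distinct, where $X_i$ is a $d$-dimensional row vector and

$$Y_i=X_iw^*+\xi_i,\qquad i=1,\dots,m. \tag{1}$$

The noise values $\xi_i$ are unknown and follow no statistical model. The master knows a compact convex set $\mathcal W$, of diameter $\Gamma>0$, that contains $w^*$. The residual and the cost of the $i$-th data point are

$$R_i(w)=X_iw-Y_i,\qquad Q_i(w)=\tfrac12R_i(w)^2 .$$

In each iteration the master sends a point to each worker. An honest worker that receives $y$ draws a fresh, independent, uniform index $i$ and returns $\nabla Q_i(y)=R_i(y)X_i^T$. This is the worker's task in parallelized stochastic gradient descent (SGD), and we keep it unchanged throughout.

### 1.1 Problem of Moving Byzantine Failures

Faulty workers may return arbitrary vectors, chosen with knowledge of the data and of all messages sent so far, including those of the current iteration. We always assume $n>2f$. Without this assumption, the faulty workers could simulate a second data set that the master cannot tell from the true one.

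We also let the faults move. Divide the iterations into consecutive *blocks* of length $b\ge1$. The faults are *$b$-stable* if, before each block starts, an adversary who knows the past selects the workers that are faulty during that block. For $b=1$ the faulty set may change in every iteration. A fixed faulty set, as in [7], is $b$-stable for every $b$. A faulty worker may behave honestly, so we take each faulty set to have exactly $f$ members.

### 1.2 Summary of Contribution

Let $\xi=\max_i|\xi_i|$ and $\mu=\max_i\|X_i\|^2$, where $\|\cdot\|$ is the Euclidean norm. Let $\lambda$ be the smallest eigenvalue of $\frac1m\sum_iX_i^TX_i$, and let $\kappa=\mu/\lambda$. Taking the trace shows that $\kappa\ge d$.

The main theorem of Gupta and Vaidya [7] concerns SGD with the comparative gradient clipping (CGC) filter. For a fixed faulty set with $f/n<1/(1+2\kappa)$, it bounds the limiting error almost surely by

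$$\frac{(n+2f)\sqrt\mu}{(n-f)\lambda-2f\mu}\,\xi\ \ \ge\ \ \sqrt\kappa\cdot\frac{\xi}{\sqrt\lambda}. \tag{2}$$

We improve this result in three ways.

- **Fault-tolerance and accuracy.** For every $n>2f$ and every $b$, our algorithm has limiting error at most $\xi/\sqrt{\lambda^\star}$ almost surely. Here $\lambda^\star\ge\lambda$ is the best value of $\lambda$ over all reweightings of the data. The constant in this bound is optimal.
- **Number of iterations.** We prove a finite-time bound that does not depend on $m$, and a nearly matching lower bound for every master. For example, take noiseless data and fixed $n,f,d$. The iteration complexity is $\tilde\Theta(\kappa^{f+1})$ if the faults move in every iteration, and $\tilde\Theta(\kappa)$ if they never move.
- **The CGC filter.** We show that CGC tolerates $f/n<1/(1+\kappa)$, with moving faults. Our error bound for it is at most $\min\{1,2/\sqrt\kappa\}$ times the bound in (2).

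Our main algorithm has the same communication and worker computation per iteration as parallelized SGD. However, its master stores past gradients and solves a non-convex subproblem, for which we know no method polynomial in $d$. The absolute constant in our finite-time bound is also very large.

### 1.3 Related Work

For a fixed faulty set, algorithms that track each worker over time can remove the bias caused by faults. Examples are the martingale tests of [1] and worker momentum [5, 8]. Ruan, Wang and Liu [13] give a recent unified analysis of robust SGD, with tight error floors with and without momentum. Applied to (1), these methods target the least-squares solution. Section 3 gives instances where its error exceeds our limiting bound by a factor close to $\sqrt\kappa$.

Less is known for moving faults. Dorfman, Yehya and Levy [4] obtain convergence when the number of iterations with identity changes is sublinear. Turan et al. [14] treat faults that follow a Markov chain. Karimireddy, He and Jaggi [8] prove an error floor for strongly convex optimization when identities change in every iteration. Their theorem assumes $f\ge4(1+\log t)$, where $t$ is the number of iterations, so it leaves longer horizons open. Our bounds cover every horizon for regression. To our knowledge, no earlier guarantee covers arbitrary $\kappa$ and every $n>2f$ with single-sample gradients and faults that move in every iteration.

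Several of our ingredients have precedents. Our lower bound refines the idea in [8] that faulty workers can imitate rare data points. Random thresholds at shrinking scales appear in one-bit compressed sensing [2]. Comparing candidates through order statistics of loss differences is the idea behind median-of-means tournaments [9]. Chebyshev centers are standard in estimation with bounded noise [10] and have been used against Byzantine sensors [11]. The quantity $\lambda^\star$ is the value of an E-optimal design [3].

## 2 Parallelized Gradient Probing With a Comparative Score

The master maintains an estimate $w^k$ and a continuous *score* $\sigma_k:\mathcal W\to[0,\infty)$, where $k$ counts completed blocks. The score of $w$ will be a certified lower bound on $\max_i|R_i(w)|$. Initially $w^0\in\mathcal W$ is arbitrary and $\sigma_0\equiv0$. The master does not need to know $\xi$, $\mu$, $\lambda$ or $m$.

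Block $k\ge0$ consists of the following steps.

**S1: Probing.** The master draws independent integers $J,J'\ge0$, each equal to $l$ with probability $1/((l+1)(l+2))$. It sets

$$s=\Gamma\,2^{-J},\qquad s'=s\,2^{-J'},$$

and draws $u\sim\mathcal N(w^k,s^2I)$. In each iteration $t$ of the block, it sends worker $j$ an independent *probe* $y_j^t\sim\mathcal N(u,s'^2I)$ and receives a vector $g_j^t$. Probes may lie outside $\mathcal W$. A missing reply is read as $\mathbf 0$.

**S2: Comparative scoring.** For $w\in\mathcal W$, define

$$\chi_j(w)=\max_{t\text{ in block }k}4\langle g_j^t,\,w-y_j^t\rangle .$$

Let $\chi_{(f+1)}(w)$ be the $(f+1)$-th largest of these $n$ numbers. The new score is given by

$$\sigma_{k+1}(w)^2=\max\{\sigma_k(w)^2,\ \chi_{(f+1)}(w)\}. \tag{3}$$

**S3: Centering.** If $\sigma_{k+1}$ has a zero in $\mathcal W$, then $w^{k+1}$ is its lexicographically smallest zero. Otherwise,

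$$w^{k+1}=\arg\min_{c\in\mathbb R^d}\ \max_{w\in\mathcal W}\frac{\|w-c\|}{\sigma_{k+1}(w)}. \tag{4}$$

The square of the objective in (4) is strongly convex in $c$, so the minimizer exists and is unique. It lies in $\mathcal W$, because projecting $c$ onto $\mathcal W$ does not increase the objective.

## 3 Fault-Tolerance Property

We make the same assumption on the data as [7].

**Assumption 1:** The rows $X_1,\dots,X_m$ span $\mathbb R^d$. Equivalently, $\lambda>0$.

The results use the following notation.

- Let $\lambda^\star=\max_\omega\lambda_{\min}\big(\sum_i\omega_iX_i^TX_i\big)$, where $\omega$ ranges over probability vectors. Uniform weights give $\lambda^\star\ge\lambda$.
- For $r>\xi/\sqrt\lambda$, let
$$p(r)=\frac{\lambda r^2-\xi^2}{\mu r^2-\xi^2}\in(0,1/\kappa].$$
For $0<r\le\xi/\sqrt\lambda$, let $p(r)=0$.
- Let
$$\Pi_b(p)=\mathsf{Prob}\Big(\mathrm{Bin}\big(n-f,\ 1-(1-p)^b\big)\ge f+1\Big).$$
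This is the probability that, during one block, more than $f$ honest workers each draw from a given $p$-fraction of the data.

**Theorem 1.** *Let Assumption 1 hold, let $n>2f$, and let the faults be $b$-stable. The algorithm of Section 2 has the following properties.*

*(a) Its limiting error satisfies*
$$\mathsf{Prob}\left(\limsup_{k\to\infty}\|w^k-w^*\|\le\frac{\xi}{\sqrt{\lambda^\star}}\right)=1 .$$

*(b) Let $r>\xi/\sqrt\lambda$, $\delta\in(0,1)$ and $\Lambda=\ln\big(4\kappa(f+1)(1+\Gamma/r)\big)$. With probability at least $1-\delta$,*
$$\|w^k-w^*\|\le3r\qquad\text{for all }\ k\ge\frac{C\Lambda^7\,\big(d+\ln(1/\delta)\big)}{\Pi_b(p(r))},$$
*where $C$ is an absolute constant.*

The same binomial tail limits every master. Below, $e_1,\dots,e_d$ is the standard basis.

**Theorem 2.** *Let $n>2f$ and $b\ge1$. Fix $\xi\ge0$, $r>0$ and $0<\lambda<\mu$ with $d\lambda\le\mu$. Suppose that $p(r)$ is rational and that $\pm re_1\in\mathcal W$. Then there are two instances of (1), each with smallest eigenvalue $\lambda$, with $\|X_i\|^2\le\mu$ and $|\xi_i|\le\xi$ for all $i$, and with a $b$-stable adversary, such that the following holds. For every $k$ and every master, the estimate $\widehat w$ produced after $kb$ iterations satisfies*
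$$\mathsf{Prob}\big(\|\widehat w-w^*\|\ge r\big)\ge\frac{1-k\,\Pi_b(p(r))}{2}$$
*on at least one of the two instances.*

Rationality is needed only because the data set is finite. The two theorems have the following consequences.

*Accuracy.* For $r=\xi/\sqrt\lambda$, the two instances in Theorem 2 have identical data and $\lambda^\star=\lambda$. Hence the constant in Theorem 1(a) cannot be reduced, even when $f=0$.

To compare with least squares, take $d=1$, one row equal to $1$, all other rows equal to $x\in(0,1)$, and every $\xi_i=\xi$. As $m\to\infty$, the least-squares error tends to $\xi/x$ and $\kappa\to1/x^2$. Our limiting error is at most $\xi$. The time needed for this gain from $\lambda$ to $\lambda^\star$ may depend on $m$.

*Faults that move in every iteration.* To obtain error below $r$ with probability above $3/4$, more than $1/(2\Pi_1(p(r)))$ iterations are necessary. For error $3r$, $\tilde O(d/\Pi_1(p(r)))$ iterations suffice.

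For noiseless data $p(r)=1/\kappa$ for all $r$, so the factor 3 affects only the logarithms. With $n,f$ fixed we have $\Pi_1(1/\kappa)=\Theta(\kappa^{-f-1})$. With $\kappa$ and $f/n$ fixed and $n\to\infty$, Hoeffding's inequality gives a sharp transition. The tail tends to 1 if $f/n<1/(1+\kappa)$, and it is exponentially small in $n$ if $f/n>1/(1+\kappa)$. In the second case our upper and lower bounds have the same exponential rate.

*A fixed faulty set.* Here the master may choose $b$. Write $p=p(r)>0$, and let $b^\star$ be the least $b$ with $\Pi_b(p)\ge1/2$. Theorem 2 with one block shows that $b^\star$ iterations are necessary. Theorem 1 with $b=b^\star$ shows that $\tilde O(d\,b^\star)$ iterations suffice. Moreover,

$$\frac{f+1}{2np}\le b^\star\le\left\lceil\frac{2(f+1)}{(n-2f)\,p}\right\rceil .$$

Both bounds follow from Markov's inequality. For the first, apply it to the binomial variable. For the second, use $1-(1-p)^b\ge1-e^{-pb}$ and apply it to the $(f+1)$-th smallest of $n-f$ independent standard exponential variables, whose mean is at most $(f+1)/(n-2f)$.

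Our last result shows that CGC works all the way up to the transition at $1/(1+\kappa)$. In CGC all workers are queried at the current estimate $w^t$. With $\tau_t$ the $(f+1)$-th largest norm among the replies, the update is

$$w^{t+1}=\Big[w^t-\frac{\eta_t}{n}\sum_{j=1}^n\widehat g_j^t\Big]_{\mathcal W},\qquad \widehat g_j^t=\min\Big\{1,\frac{\tau_t}{\|g_j^t\|}\Big\}g_j^t . \tag{5}$$

Here $[\cdot]_{\mathcal W}$ is Euclidean projection, and zero replies remain zero. When $\tau_t=0$ we take a null step instead of terminating as in [7], since sampled gradients can vanish far from $w^*$.

**Theorem 3.** *Let Assumption 1 hold, let the faults be $1$-stable, and let $f/n<1/(1+\kappa)$. If $\eta_t>0$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then the iterates (5) satisfy, almost surely,*
$$\limsup_{t\to\infty}\|w^t-w^*\|\le\mathsf D^*:=\frac{(n-f)\sqrt\lambda+f\sqrt\mu}{(n-f)\lambda-f\mu}\,\xi .$$

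### 3.1 Proof of Theorem 1

**Some useful properties:** Since $R_i$ is affine,

$$4\langle\nabla Q_i(y),w-y\rangle=4R_i(y)\,X_i(w-y)=R_i(w)^2-R_i(2y-w)^2. \tag{6}$$

Thus $\chi_j(w)\le\max_iR_i(w)^2$ for every honest worker $j$. Any $f+1$ workers include an honest one, so $\sigma_k(w)\le\max_i|R_i(w)|$. In particular,

$$\sigma_k(w^*)\le\xi\qquad\text{for all }k. \tag{7}$$

Conversely, suppose that in some block $f+1$ honest workers have $\chi_j(w)\ge z$. Then (3) gives $\sigma_k(w)^2\ge z$ from the end of that block onward, whatever the faulty workers send.

The first lemma converts a lower bound on the score into a bound on the estimate.

**Lemma 1.** *Let $k\ge1$, $v\in\mathbb R^d$, $\alpha>0$ and $B\ge0$. Suppose that $\sigma_k(w)\ge\alpha\|w-v\|-B$ for all $w\in\mathcal W$. Then, for every $\theta\in(0,1)$,*
$$\|w^k-w^*\|\le\frac{\xi}{\theta\alpha}\qquad\text{or}\qquad\|w^k-v\|\le\frac{B}{\alpha\sqrt{1-\theta^2}} .$$

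*Proof.* Write $c=w^k$. If $\sigma_k$ has a zero, then $\sigma_k(c)=0$ and the second inequality holds. Otherwise let $F$ be the objective in (4), which $c$ minimizes. If $F(c)\le1/(\theta\alpha)$, then (7) gives the first inequality. So assume $F(c)>1/(\theta\alpha)$.

For $\epsilon>0$, let $c_\epsilon=c+\epsilon(v-c)$, and let $w_\epsilon$ attain the maximum that defines $F(c_\epsilon)$. Since $F(c_\epsilon)\ge F(c)$, we have $\|w_\epsilon-c_\epsilon\|\ge\|w_\epsilon-c\|$. Equivalently,
$$2\langle w_\epsilon-c,v-c\rangle\le\epsilon\|v-c\|^2.$$
Let $w$ be a limit point of $w_\epsilon$ as $\epsilon\to0$. By continuity, $w$ attains the maximum that defines $F(c)$, and $\langle w-c,v-c\rangle\le0$. Hence $\sigma_k(w)\le\theta\alpha\|w-c\|$, and

$$\|w-v\|\ge\sqrt{\|w-c\|^2+\|c-v\|^2}\ge\theta\|w-c\|+\sqrt{1-\theta^2}\,\|c-v\| .$$

Substituting both bounds into the hypothesis gives $\alpha\sqrt{1-\theta^2}\,\|c-v\|\le B$. ∎

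The remainder of the proof has three steps.

1. We prove part (a) by a compactness argument.
2. We bound the probability that one block gives a wrong candidate a large score.
3. We apply this bound at decreasing distances from $w^*$ to prove part (b).

**Step 1: The limiting error.** Let $\omega$ attain $\lambda^\star$, and let $v$ minimize $\sum_i\omega_iR_i(\cdot)^2$ over $\mathbb R^d$. Then

$$\sum_i\omega_i\big(R_i(w)^2-R_i(v)^2\big)\ge\lambda^\star\|w-v\|^2\qquad\text{for all }w. \tag{8}$$

Taking $w=w^*$ gives $\|v-w^*\|\le\xi/\sqrt{\lambda^\star}$.

Fix $\epsilon>0$ and $w_0\in\mathcal W$. By (8), some index $i$ has $R_i(w_0)^2-R_i(v)^2\ge\lambda^\star\|w_0-v\|^2$. By (6) and continuity, there are open balls $U\ni w_0$ and $O\ni(w_0+v)/2$ such that

$$4\langle\nabla Q_i(y),w-y\rangle\ge\lambda^\star\|w-v\|^2-\epsilon^2\qquad\text{for all }w\in U,\ y\in O .$$

Consider the event that $J=J'=0$ and that, in the first iteration of the block, every honest worker receives a probe in $O$ and draws index $i$. Since $w^k$ stays in a compact set, the conditional probability of this event given the past is bounded below by a positive constant. It therefore occurs in some block almost surely.

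Finitely many of the balls $U$ cover $\mathcal W$. So, almost surely, for all large $k$ we have $\sigma_k(w)\ge\sqrt{\lambda^\star}\|w-v\|-\epsilon$ on $\mathcal W$. Lemma 1 gives

$$\limsup_{k\to\infty}\|w^k-w^*\|\le\frac1{\sqrt{\lambda^\star}}\max\Big\{\frac\xi\theta,\ \xi+\frac{\epsilon}{\sqrt{1-\theta^2}}\Big\}.$$

Letting $\epsilon\to0$ and then $\theta\to1$, along sequences, proves part (a).

**Step 2: Refuting one candidate.** Fix $r>\xi/\sqrt\lambda$, and set

$$p=p(r),\qquad\gamma=\frac1{4(f+1)},\qquad\ell=\ln\frac1\gamma,\qquad A=\max\Big\{\frac\xi r,\sqrt{\gamma\lambda}\Big\}.$$

Then $1<\ell\le\Lambda$ and $0<A<\sqrt\lambda$. For a candidate $v\in\mathcal W\setminus\{w^*\}$, write

$$D=\|v-w^*\|,\qquad\bar v=\frac{v+w^*}2,\qquad a_i=X_i(v-w^*).$$

Call a pair $(i,y)$ of an index and a probe a *witness against $v$* if

$$|a_i|\ge AD\qquad\text{and}\qquad|X_i(y-\bar v)|\le|a_i|/20. \tag{9}$$

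A block *refutes* $v$ if at least $f+1$ honest workers each process a witness against $v$ during that block.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Condition on the past and on the faulty set of block $k$. If $D\ge3r/4$ and $\|w^k-w^*\|\le4D$, then block $k$ refutes $v$ with probability at least $c_0\,\Pi_b(p)/\Lambda^5$.*

Losing a constant factor in $p$ could cost a factor exponential in $f$ in $\Pi_b(p)$. The two scales in S1 allow us to lose only a factor $(1-\gamma)^2$.

*Proof.* Let $\hat e=(v-w^*)/D$, $x_i=|X_i\hat e|/\sqrt\mu\in[0,1]$ and $\mathcal I=\{i:|a_i|\ge AD\}$. Put $M=\frac1m\sum_{i\in\mathcal I}x_i^2$. Since $M\le|\mathcal I|/m$,

$$\lambda\le\frac1m\sum_i(X_i\hat e)^2\le\mu M+(1-M)A^2 .$$

Considering the two possible values of $A$, and using $p\le\lambda/\mu$, we get

$$M\ge\frac{\lambda-A^2}{\mu-A^2}\ge(1-\gamma)p. \tag{10}$$

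*Choice of scales.* Exactly one pair $(J,J')$ gives

$$\frac D{200}<s\le\frac D{100},\qquad\frac{s}{2\sqrt\ell}<s'\le\frac s{\sqrt\ell}. \tag{11}$$

As $3r/4\le D\le\Gamma$, this pair has $J=O(\Lambda)$ and $2^{J'}<2\sqrt\ell$. It is therefore drawn with probability $\Omega(\Lambda^{-3})$. Condition on it.

For $i\in\mathcal I$, let $h_i(u)$ be the probability that $(i,y)$ is a witness when $y\sim\mathcal N(u,s'^2I)$. Define

$$H(u)=\frac1m\sum_{i\in\mathcal I}\big(h_i(u)-(1-\gamma)x_i^2\big).$$

We first bound the probability that $H(u)>0$ under the auxiliary law

$$\mathbb Q:\qquad u\sim\mathcal N\big(\bar v,\ s^2(I-\hat e\hat e^T)+s'^2\hat e\hat e^T\big).$$

Let $G(z)=\mathsf{Prob}(|\mathcal N(0,1)|\le z)$ for $z\ge0$. This function is concave, with $G(0)=0$ and $1-G(z)\le e^{-z^2/2}$.

*The mean of $h_i$.* Under $\mathbb Q$, the variable $X_i(y-\bar v)$ is a centered Gaussian with variance

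$$\nu_i^2=s^2\big(\|X_i\|^2-(X_i\hat e)^2\big)+s'^2(X_i\hat e)^2+s'^2\|X_i\|^2\le3\mu s^2\max\{1-x_i^2,\ 1/\ell\}.$$

Write $\mathbb E_{\mathbb Q}h_i=G(|a_i|/(20\nu_i))=1-q_i^2$, where $q_i\in(0,1)$. Since $a_i^2=\mu x_i^2D^2$ and $D\ge100s$,

$$q_i\le\exp\left(-\frac{x_i^2}{\max\{1-x_i^2,\ 1/\ell\}}\right)\le\max\{1-x_i^2,\ \gamma^{x_i^2}\}\le1-(1-\gamma)x_i^2 .$$

The second inequality uses $e^{-z}\le1/(1+z)$. The third uses the convexity of $z\mapsto\gamma^z$. Consequently,

$$\mathbb E_{\mathbb Q}h_i-(1-\gamma)x_i^2\ge q_i(1-q_i)>0. \tag{12}$$

*The variance of $h_i$.* A Gaussian of given variance puts the most mass on a symmetric interval when it is centered. So $h_i(u)\le G(|a_i|/(20s'\|X_i\|))$ for all $u$. Also,
$$\nu_i\le\sqrt2\,s\|X_i\|\le Ks'\|X_i\|,\qquad\text{where }K=3\sqrt\ell.$$
Concavity of $G$ now gives $h_i(u)\le K(1-q_i^2)$, and hence $\mathrm{Var}_{\mathbb Q}\,h_i\le K(1-q_i^2)^2$. Since $0\le h_i\le1$, we also have $\mathrm{Var}_{\mathbb Q}\,h_i\le q_i^2$. Use the first bound when $q_i\ge1/2$ and the second otherwise. This yields

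$$\sqrt{\mathrm{Var}_{\mathbb Q}\,h_i}\le3\sqrt K\,q_i(1-q_i). \tag{13}$$

By (10), $\mathcal I$ is not empty, so (12) gives $\mathbb E_{\mathbb Q}H>0$. By (12), (13) and the triangle inequality in $L^2$, we have $\sqrt{\mathrm{Var}_{\mathbb Q}H}\le3\sqrt K\,\mathbb E_{\mathbb Q}H$. The Cauchy–Schwarz inequality then gives

$$\mathbb Q(H>0)\ge\frac{(\mathbb E_{\mathbb Q}H)^2}{\mathbb E_{\mathbb Q}H^2}\ge\frac1{1+9K}\ge\frac1{28\sqrt\ell}.$$

*Change of measure.* Let $\mathbb Q'=\mathcal N(\bar v,s^2I)$. Then $d\mathbb Q/d\mathbb Q'\le s/s'\le2\sqrt\ell$, so $\mathbb Q'(H>0)\ge1/(56\ell)$.

The true law of $u$ is $\mathbb P=\mathcal N(w^k,s^2I)$. We have $\|\bar v-w^k\|\le5D\le1000s$, so
$$\mathbb E_{\mathbb P}\big[(d\mathbb Q'/d\mathbb P)^2\big]=\exp\big(\|\bar v-w^k\|^2/s^2\big)\le C_1:=\exp(10^6).$$
A second use of Cauchy–Schwarz gives

$$\mathbb P(H>0)\ge\mathbb Q'(H>0)^2/C_1=\Omega(\Lambda^{-2}).$$

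*Counting witnesses.* Condition on a value of $u$ with $H(u)>0$. The $(n-f)b$ pairs processed by honest workers are now independent. By (10), each is a witness with probability at least $(1-\gamma)M\ge(1-\gamma)^2p$. The block therefore refutes $v$ with probability at least

$$\Pi_b\big((1-\gamma)^2p\big)\ge(1-\gamma)^{2(f+1)}\,\Pi_b(p)\ge\tfrac12\Pi_b(p).$$

For the first inequality, start from trials with success probability $p$ and retain each success independently with probability $(1-\gamma)^2$. It suffices to retain one success from each of $f+1$ workers.

Multiplying the three bounds $\Omega(\Lambda^{-3})$, $\Omega(\Lambda^{-2})$ and $\Pi_b(p)/2$ proves the lemma. ∎

**Step 3: Refuting all distant candidates.** Let $D_l=\Gamma2^{-l}$ and $\alpha=0.8A$. Say that property $\mathcal P_l$ holds at time $k$ if

$$\sigma_k(w)\ge\alpha\|w-w^*\|-2\xi\qquad\text{for all }w\in\mathcal W\text{ with }\|w-w^*\|>D_l. \tag{14}$$

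Property $\mathcal P_0$ is vacuous. Scores never decrease, so each property persists once it holds.

Under $\mathcal P_l$, the hypothesis of Lemma 1 holds with $v=w^*$ and $B=\max\{2\xi,\alpha D_l\}$. Taking $\theta=1/\sqrt5$ and using $A\ge\xi/r$, we obtain

$$\|w^k-w^*\|\le\max\Big\{\frac{\sqrt5\,\xi}{\alpha},\ \frac{\sqrt5}2D_l\Big\}\le\max\{3r,\ 2D_l\}. \tag{15}$$

This also holds for $k=0$, since $w^0$ is a zero of $\sigma_0$. Let $L$ be the least $l\ge0$ with $2D_l\le3r$. Then $L=O(\Lambda)$, and it suffices to establish $\mathcal P_L$. If $L=0$ there is nothing to prove.

Fix $1\le l\le L$. Let $\mathcal V_l$ be a maximal $\epsilon_l$-separated subset of the shell $\{w\in\mathcal W:D_l<\|w-w^*\|\le2D_l\}$, where $\epsilon_l=AD_l/(30\sqrt\mu)$. Comparing volumes gives

$$|\mathcal V_l|\le(1+4D_l/\epsilon_l)^d\le\big(1+120\sqrt{\kappa/\gamma}\big)^d=e^{O(d\Lambda)}.$$

We claim that $\mathcal P_l$ holds once $\mathcal P_{l-1}$ holds and every point of $\mathcal V_l$ has been refuted. Take $w$ in the shell and $v\in\mathcal V_l$ with $\|w-v\|\le\epsilon_l$. Let $(i,y)$ be a witness against $v$. Negating $(X_i,Y_i)$ leaves $Q_i$ unchanged, so we may assume $a_i>0$. By (9),

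$$2R_i(y)=a_i+2X_i(y-\bar v)-2\xi_i\ge0.9a_i-2\xi,$$
$$2X_i(w-y)=a_i-2X_i(y-\bar v)+2X_i(w-v)\ge0.9a_i-2\sqrt\mu\,\epsilon_l .$$

Furthermore, $0.9a_i\ge0.9A\|w-w^*\|-\sqrt\mu\,\epsilon_l$ and $3\sqrt\mu\,\epsilon_l\le0.1A\|w-w^*\|$. Both displayed quantities are therefore at least $z:=\alpha\|w-w^*\|-2\xi$.

If $z\le0$, inequality (14) is trivial at $w$. If $z>0$, then by (6) every honest worker that processes a witness has $\chi_j(w)\ge z^2$. A block that refutes $v$ contains $f+1$ such workers, so the score of $w$ is at least $z$ afterwards. This proves the claim.

Now suppose that $\mathcal P_{l-1}$ holds. Since $l\le L$, we have $4D_l=2D_{l-1}>3r$, and (15) gives $\|w^k-w^*\|\le4D_l$. Thus Lemma 2 applies to every $v\in\mathcal V_l$ in every subsequent block. The probability that some point of $\mathcal V_l$ remains unrefuted after $N$ further blocks is at most

$$|\mathcal V_l|\exp\big(-Nc_0\Pi_b(p)/\Lambda^5\big).$$

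This is at most $\delta/L$ for some $N=O\big(\Lambda^6(d+\ln(1/\delta))/\Pi_b(p)\big)$. By a union bound over $l$, property $\mathcal P_L$ holds after $LN$ blocks with probability at least $1-\delta$. Together with (15), this proves part (b). ∎

### 3.2 Proof of Theorem 2

**Step 1: The instances.** Write $p=p(r)<1$ and $A=\min\{\xi/r,\sqrt\lambda\}$. The definition of $p(r)$ gives $p\mu+(1-p)A^2=\lambda$. Let $\beta^2=(d-1)\lambda/(1-p)$.

The two instances have parameters $w^*=re_1$ and $w^*=-re_1$. Their data sets are as follows.

- A fraction $p$ of the points are *rare*. They equal $Z_+=(\sqrt\mu\,e_1^T,\ \sqrt\mu\,r)$ in the first instance and $Z_-=(\sqrt\mu\,e_1^T,\ -\sqrt\mu\,r)$ in the second.
- The other points are *common* to both instances and have $Y_i=0$. Their rows are $Ae_1^T\pm\beta e_l^T$ for $l=2,\dots,d$, in equal proportions. If $d=1$, their row is $A$.

In both instances $\frac1m\sum_iX_i^TX_i=\lambda I$. A common row has squared norm $(d\lambda-p\mu)/(1-p)\le\mu$. The noise is zero on rare points and has magnitude $Ar\le\xi$ on common points.

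If $p=0$, the two data sets coincide. Every row then has first coordinate $\sqrt\lambda$, so $\lambda^\star=\lambda$.

**Step 2: The adversary.** Before each block, the adversary assigns $n-f$ numbered honest roles and $f$ numbered faulty roles by a fresh uniform permutation of the workers.

When an honest worker draws a rare point for the first time in the block, it is paired with the next unpaired faulty worker, if one remains. Ties are broken by role number. From that iteration on, the faulty partner uses the rare point of the *other* instance exactly when the honest worker draws a rare point. At all other times, a faulty worker uses an independent uniform common point. Every worker returns the gradient of the point that it uses.

**Step 3: Indistinguishability.** Reveal to the master the $n\times b$ array of data points used in each block. These arrays are independent across blocks, do not depend on the queries, and determine all replies.

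Let $T$ be the number of honest workers that draw a rare point in a given block. Then $\mathsf{Prob}(T>f)=\Pi_b(p)$. The sets of iterations in which the honest roles draw rare points have the same joint law in both instances. Condition on these sets, and suppose that $T\le f$.

The array then has $T$ rows that contain $Z_+$, another $T$ rows that contain $Z_-$ in the corresponding positions, and $n-2T$ rows without rare points. All remaining entries are independent uniform common points, and the rows are in uniformly random order. This description is the same in both instances.

Hence the two laws of one array are within total variation distance $\Pi_b(p)$. The two laws of $\widehat w$ are therefore within distance $k\Pi_b(p)$. The events $\|\widehat w-re_1\|<r$ and $\|\widehat w+re_1\|<r$ are disjoint, so the two failure probabilities sum to at least $1-k\Pi_b(p)$. ∎

### 3.3 Proof of Theorem 3

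We follow the drift approach of [7], with sharper estimates of the clipping error and of the noise term. We use the following form of the Robbins–Siegmund theorem.

**Lemma 3** (Ref. [12])**.** *Let $V_t,U_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, and let $\epsilon_t\ge0$ be summable constants. If $\mathbb E(V_{t+1}\mid\mathcal F_t)\le V_t-U_t+\epsilon_t$ for all $t$, then almost surely $V_t$ converges and $\sum_tU_t<\infty$.*

Let $\mathcal F_t$ contain the history before iteration $t$, together with the honest set $\mathcal H$ of that iteration. Write $\Delta=w^t-w^*$ and $D=\|\Delta\|$.

**Step 1: The clipping error.** Every honest gradient has norm at most $M=\mu D+\sqrt\mu\,\xi$. One of the $f+1$ largest replies is honest, so $\tau_t\le M$.

At most $f$ honest gradients are changed by clipping, each by at most $M-\tau_t$. Each of the $f$ faulty replies has norm at most $\tau_t$ after clipping. Therefore

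$$\Big\|\sum_{j=1}^n\widehat g_j^t-\sum_{j\in\mathcal H}g_j^t\Big\|\le f(M-\tau_t)+f\tau_t=fM. \tag{16}$$

**Step 2: The drift.** Let $q=\big(\frac1m\sum_i(X_i\Delta)^2\big)^{1/2}\ge\sqrt\lambda D$. For $j\in\mathcal H$, Cauchy–Schwarz over the data points gives
$$\mathbb E\big(\langle\Delta,g_j^t\rangle\mid\mathcal F_t\big)\ge q^2-\xi q.$$

Suppose that $D\ge\mathsf D^*$. Then $\sqrt\lambda D\ge\xi$, and so $q^2-\xi q\ge\lambda D^2-\xi\sqrt\lambda D$. Put $c=(n-f)\lambda-f\mu$, which is positive by hypothesis. By (16),

$$\mathbb E\Big(\big\langle\Delta,\textstyle\sum_j\widehat g_j^t\big\rangle\ \Big|\ \mathcal F_t\Big)\ge(n-f)\big(\lambda D^2-\xi\sqrt\lambda D\big)-fMD=c\,D\,(D-\mathsf D^*). \tag{17}$$

Let $V(w)=\frac12(\|w-w^*\|-\mathsf D^*)_+^2$. This is half the squared distance to a ball, so its gradient is 1-Lipschitz. At $w^t$ the gradient equals $(1-\mathsf D^*/D)\Delta$ if $D>\mathsf D^*$, and it is zero otherwise.

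Projection onto $\mathcal W$ does not increase the distance to $w^*$, so it does not increase $V$. All clipped replies have norm at most $\mu\Gamma+\sqrt\mu\,\xi$. Thus (17) gives

$$\mathbb E\big(V(w^{t+1})\mid\mathcal F_t\big)\le V(w^t)-\frac{2c}{n}\eta_tV(w^t)+\frac{\eta_t^2}{2}\big(\mu\Gamma+\sqrt\mu\,\xi\big)^2 .$$

By Lemma 3, almost surely $V(w^t)$ converges and $\sum_t\eta_tV(w^t)<\infty$. Since $\sum_t\eta_t=\infty$, the limit is zero. ∎

## 4 Summary

For linear regression with bounded noise, any honest majority suffices to reach the worst-case limiting accuracy of a fault-free system, even when the faults move in every iteration. The faults affect only the time required. That time is governed by the probability that more than $f$ honest workers draw informative data points in the same block. We also extended the guarantee for the CGC filter to $f/n<1/(1+\kappa)$, with a smaller error.

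Two questions remain open. One is whether the factor $d$ between our iteration bounds can be removed. The other is whether a master with polynomial computation per iteration can attain these bounds.
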